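# Stability of the latent index model and phase transitions of monotonicity with many-valued instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary treatment and an instrument with many values, such as the identity of a randomly assigned judge. By Vytlacil's theorem, monotonicity is equivalent to the latent index model that underlies marginal treatment effects. We ask how much of this model survives when each pair of instrument values has a share of defiers of at most $\eta$.

We prove a sharp stability theorem. Some index model reproduces the treatment with error probability at most $\frac12\eta H(Z)$, where $H(Z)$ is the entropy of the instrument in bits, and equality can hold. Over all instruments, the worst-case error is $\frac12\eta\log_2(1/\eta)+O(\eta)$. For binary outcomes, we then find exactly where the sign of an effect stops being learnable. With a binary instrument, the measured effect is known to need size $\eta$. With many instrument values, it needs size $\eta\log_2(1/\eta)$ for integrals of the marginal treatment effect, and an explicit multiple of $\sqrt\eta$ for the effect of majority voting. We also give an optimal way to verify the index model from cases decided by two judges.

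## 1 Introduction

Many instrumental variables (IV) studies use instruments with a large number of values: judges, examiners, doctors, distances or prices. These studies often go beyond a single local average treatment effect (LATE) and report a curve of marginal treatment effects (MTE). The curve is defined through a latent index, and such an index exists only if monotonicity holds exactly. This paper determines what remains when monotonicity holds approximately.

The data are iid copies of $(Y,D,Z)$, where $D=D(Z)\in\{0,1\}$, $Y=Y(D)$ and $Y(0),Y(1)\in[0,1]$. The instrument takes $K\le\infty$ values, which we often call judges. We call the function $D(\cdot)$ the individual's *type*, and write $\tau=Y(1)-Y(0)$ and $p(z)=E[D(z)]$. Throughout, $\log$ has base 2, $\ln$ is the natural logarithm, and the instrument is exogenous.

**Assumption 1.** $Z$ is independent of $(Y(0),Y(1),D(\cdot))$.

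The share of defiers between two instrument values is
$$c(z,z')=\min\{P(D(z)>D(z')),\ P(D(z)<D(z'))\}.$$

> **$\eta$-monotonicity:** $c(z,z')\le\eta$ for all $z,z'$.

The case $\eta=0$ is the monotonicity condition of Imbens and Angrist (1994). An *index model* is a selection equation
$$D^*(z)=\mathbf 1\{U\le v(z)\},$$
where $U$ is uniform on $[0,1]$ and $(U,Y(0),Y(1),D(\cdot))$ is independent of $Z$. The variable $U$ may involve auxiliary randomization. Vytlacil (2002) proved that monotonicity holds if and only if $D(z)=D^*(z)$ for some index model. One then defines $\mathrm{MTE}(u)=E[\tau\mid U=u]$.

We address three questions.

- If $\eta$ is small, is treatment choice close to an index model, however many values the instrument takes?
- How large can $\eta$ be before we lose the sign of effects that involve many instrument values at once?
- What data can verify that an index model is approximately correct?

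### 1.1 Background of the problem and summary of main results

For two instrument values with $p(z)<p(z')$, let
$$\mathrm{ITT}_{zz'}=E[Y\mid Z=z']-E[Y\mid Z=z]=E[\tau\,(D(z')-D(z))].$$
Defiers contribute at most $\eta$ to this quantity in absolute value. The LATE for the pair therefore has the sign of $\mathrm{ITT}_{zz'}$ whenever $|\mathrm{ITT}_{zz'}|>\eta$. For a binary instrument and a binary outcome, Zhu (2021) shows that this inequality marks an exact phase transition. On its other side the sign cannot be learned, even as $\eta\to0$.

Repeating this argument pair by pair does not produce an MTE curve, because the curve needs one ranking of individuals that serves all pairs. Nor can we discard the individuals who violate monotonicity somewhere: they can make up a constant fraction of the population while $\eta\to0$. A natural repair is to rank individuals by the number of judges who would treat them. We show that this ranking can make errors of order $\sqrt\eta$.

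Our first result is that a much better ranking always exists, and that its worst-case error has an exact form. The error is $\frac12\eta H(Z)$, up to at most $\eta$, for every finitely supported distribution of $Z$ and all small $\eta$ (Theorem 1). For arbitrary instruments, including continuous ones, a single index is accurate at every instrument value up to $\frac12\eta\log(1/\eta)+O(\eta)$, and this is also sharp (Theorem 2). So the MTE curve keeps a causal meaning under small violations of monotonicity.

Our second result is that the phase transition depends on the parameter. Table 1 gives the boundaries for binary outcomes. Each is exact to first order.

**Table 1: Size of the measured effect needed to learn the sign**

| Parameter | Boundary | Result |
|---|---|---|
| LATE for a binary instrument | $\eta$ | Zhu (2021) |
| Integral of the MTE, under the best index | $\eta\log\min\{K,1/\eta\}$ | Theorem 3 |
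| Effect of deciding cases by majority vote | $\kappa\sqrt\eta$, with $\kappa$ identified | Theorem 4 |

All three parameters are point identified under monotonicity. The last row shows that a measured effect of size $\beta$ can be overturned by a share of defiers of order $\beta^2$. The violations responsible for the last two rows leave the distribution of $(Y,D,Z)$ unchanged.

Our third result is that two decisions per case suffice to verify the index model, although the model restricts the joint behavior of all judges (Theorem 5).

### 1.2 Related literature

Angrist, Imbens and Rubin (1996) derived the bias caused by defiers. We take from Zhu (2021) the question of learning a sign under a vanishing violation, and the idea of hiding defiers behind additional compliers. Other sensitivity analyses and alternative assumptions include de Chaisemartin (2017), Noack (2021), Yap (2022), Duarte (2026) and Picchetti (2026). They concern complier or policy effects rather than the existence of an index.

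For the MTE framework of Heckman and Vytlacil (2005), the closest papers are Klein (2010) and Sigstad (2024). Klein starts from an index model and approximates the bias from adding a small random disturbance to it. We assume no underlying index. Sigstad gives exact conditions under which certain aggregates of the estimated curve remain valid, and points out that the curve itself loses its meaning without monotonicity. We measure how much is lost. Evidence against monotonicity among decision makers appears in Chan, Gentzkow and Yu (2022), Frandsen, Lefgren and Leslie (2023) and Sigstad (2026). Kolesár, Montiel Olea and Roth (2026) impose bounds on disagreement between judges and compute policy bounds by linear programming.

The distance from a sequence to the monotone sequences is a standard object in property testing. Upper bounds of order $\eta\log K$ or $\eta H(Z)$, with larger constants, can be extracted from the search-tree arguments of Ergün et al. (2000), Ailon and Chazelle (2006) and Chakrabarty et al. (2014). Our extremal populations resemble the multiscale hard instances of that literature. Ferreira Pinto (2023) bounds the same distance by negative derivatives. The exact boundaries here come from a different, nonlocal inequality (Lemma 1), whose proof uses the rising sun argument of Riesz (1932). To our knowledge, this inequality, the sharp stability theorem and the two phase transitions are new.

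## 2 Recovering the latent index

When $K<\infty$, we label the instrument values $1,\dots,K$ so that $p$ is nondecreasing, unless stated otherwise. Then $c(z,z')=P(D(z)>D(z'))$ for $z<z'$. Let $\pi_z=P(Z=z)>0$ and $H(Z)=-\sum_z\pi_z\log\pi_z$. The *threshold types* are
$$T_t(z)=\mathbf 1\{z>t\},\qquad t=0,\dots,K.$$
Thus $T_0$ is an always taker and $T_K$ is a never taker. For two types, write $\|d-d'\|=\sum_z\pi_z|d(z)-d'(z)|$.

### 2.1 The average error

We measure the failure of the index model by
$$\mathrm{err}=\inf P\big(D(Z)\ne D^*(Z)\big),$$
where the infimum is over all index models. Divide $[0,1]$ into consecutive intervals $C_1,\dots,C_K$ of lengths $\pi_1,\dots,\pi_K$, and set
$$w_{zz'}=\frac1{\ln2}\int_{C_z}\int_{C_{z'}}\frac{dt\,ds}{t-s},\qquad z<z'.$$
These weights emphasize judges of similar rank. They sum to $H(Z)$ by Lemma 1.

**Theorem 1 (Stability).** *Let $2\le K<\infty$.*

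*(1) For any population and any labeling of the instrument values,*
$$\mathrm{err}\le\frac12\sum_{z<z'}w_{zz'}\,P(D(z)>D(z')).\tag{1}$$
*In particular, $\eta$-monotonicity implies $\mathrm{err}\le\frac12\eta H(Z)$.*

*(2) For every distribution of $Z$ and every $\eta\le1/(2K-2)$, some $\eta$-monotone population has $\mathrm{err}\ge\frac12\eta H(Z)-\eta$. If $Z$ is uniform and $K$ is a power of two, this population has $\mathrm{err}=\frac12\eta H(Z)$.*

The index in part (1) assigns each individual the nearest threshold type. Part (2) explains the entropy. Different individuals can defy the instrument at different scales: some between neighboring judges, others between the lower and upper halves of the bench. These violations involve different pairs of judges, so each scale can use the full allowance $\eta$, and their errors add up.

### 2.2 The error at every instrument value

An MTE curve requires accuracy at each instrument value, and a continuous instrument has no finite entropy. The next result handles both issues. Define
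$$\Lambda=\eta\log\min\{K,1/\eta\}.$$

**Theorem 2.** *Let $2\le K\le\infty$ and $0<\eta\le1/4$.*

*(1) Every $\eta$-monotone population admits an index model with*
$$\sup_zP(D(z)\ne D^*(z))\le\tfrac12\Lambda+4\eta.$$

*(2) In some $\eta$-monotone population, every index model has*
$$\sup_zP(D(z)\ne D^*(z))\ge\tfrac12\Lambda-\eta.$$

No smoothness is needed, and $Z$ can have any dimension. The index is built from the type and independent randomization alone, so the same index serves every outcome variable.

The two theorems also apply to parameters defined without an index. For finite $K$, a *policy* treats type $d$ with probability $\varphi(d)$, where $\varphi(T_K)=0$ and $\varphi(T_0)=1$. Its mean outcome is $V_\varphi=E[Y(0)+\tau\varphi(D(\cdot))]$.

**Corollary 1.** *Suppose that $\eta$-monotonicity holds with $0<\eta\le1/4$.*

*(1) The MTE curve of the index in Theorem 2 satisfies, for all $z$,*
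$$\Big|E[Y\mid Z=z]-E[Y(0)]-\int_0^{p(z)}\mathrm{MTE}(u)\,du\Big|\le\Lambda+8\eta.$$

*(2) Let $K<\infty$ and $|\varphi(d)-\varphi(d')|\le L\|d-d'\|$ for all types. With $\lambda_z=\varphi(T_{z-1})-\varphi(T_z)$,*
$$\Big|V_\varphi-\sum_z\lambda_zE[Y\mid Z=z]\Big|\le L\min\{\eta H(Z),\ \Lambda+8\eta\}.$$

Part (1) is the integrated local IV formula with an error term. As an example of part (2), a majority vote of three independently drawn judges has $\varphi=3\bar d^2-2\bar d^3$, where $\bar d=\sum_z\pi_zd(z)$, and so $L=3/2$.

## 3 Learning the sign of treatment effects

In this section the potential outcomes are binary and $Z$ is uniform on $\{1,\dots,K\}$. Limits are taken along sequences with $K\to\infty$ and $\eta\to0$. The observed distribution may change along the sequence, so measured effects may tend to zero.

Let $q_{yd}(z)=P(Y=y,D=d\mid Z=z)$. For $t=1,\dots,K-1$, define
$$g_{y1}(t)=q_{y1}(t+1)-q_{y1}(t),\qquad g_{y0}(t)=q_{y0}(t)-q_{y0}(t+1).$$
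Under monotonicity, $g_{yd}(t)=P(Y(d)=y,\ D(\cdot)=T_t)\ge0$. We consider data that satisfy these testable inequalities strictly.

**Assumption 2.** There is a constant $\varepsilon>0$ such that $g_{yd}(t)\ge\varepsilon/K$ for all $y,d,t$.

Let $\Theta(\eta)$ be the set of $\eta$-monotone distributions $\theta$ of $(Y(0),Y(1),D(\cdot))$ that generate $q$. Under Assumption 2 it contains an exactly monotone distribution (Lemma 3).

We call the sign of a parameter *undetermined* if the parameter is positive at one element of $\Theta(\eta)$ and negative at another. The two elements generate the same data. By the union bound, any confidence set for the sign with coverage $1-\alpha$ on $\Theta(\eta)$ then contains both signs with probability at least $1-2\alpha$, as in Corollary 1 of Zhu (2021). This holds at every sample size, even when the true population is monotone.

### 3.1 Marginal treatment effects: a logarithmic boundary

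Without monotonicity, the MTE depends on how the index is assigned. We allow any assignment that is based on choice behavior and leaves monotone individuals unchanged. Formally, an *index rule* replaces each type $D(\cdot)$ by a possibly random threshold type $D^*(\cdot)$, with $D^*(\cdot)=D(\cdot)$ whenever $D(\cdot)$ is already a threshold type. The rule may depend on the population distribution of types. As in Vytlacil's construction, it does not use the potential outcomes.

For $z<z'$, the parameter of interest is
$$N_{zz'}(\theta)=E_\theta[\tau\,(D^*(z')-D^*(z))]=\int_{v(z)}^{v(z')}\mathrm{MTE}(u)\,du.$$
Its sign is the sign of the average effect on individuals whose index lies between the two thresholds. Under monotonicity it equals $\mathrm{ITT}_{zz'}$.

**Theorem 3 (Phase transition).** *Let Assumption 2 hold, $K\to\infty$ and $\eta\to0$.*

*(1) There is an index rule such that $|N_{zz'}(\theta)-\mathrm{ITT}_{zz'}|\le\Lambda+8\eta$ for all $\theta\in\Theta(\eta)$ and all $z<z'$. Hence $N_{zz'}$ has the sign of $\mathrm{ITT}_{zz'}$ whenever $|\mathrm{ITT}_{zz'}|>\Lambda+8\eta$.*

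*(2) Fix $\delta\in(0,1)$. For any index rule, and for all but a fraction $o(1)$ of the pairs $z<z'$, there are $\theta_+,\theta_-\in\Theta(\eta)$ with*
$$N_{zz'}(\theta_+)\ge\mathrm{ITT}_{zz'}+(1-\delta)\Lambda,\qquad N_{zz'}(\theta_-)\le\mathrm{ITT}_{zz'}-(1-\delta)\Lambda.$$
*For these pairs, the sign of $N_{zz'}$ is undetermined whenever $|\mathrm{ITT}_{zz'}|<(1-\delta)\Lambda$. The term $o(1)$ is uniform over index rules.*

Since $\eta=o(\Lambda)$, the two parts meet at $|\mathrm{ITT}_{zz'}|=\Lambda$. The impossibility holds at every observed distribution that satisfies Assumption 2. When $\eta<|\mathrm{ITT}_{zz'}|<(1-\delta)\Lambda$, the LATE for the pair has a known sign, but the corresponding integral of the MTE typically does not. The logarithm is the cost of using one ranking for all pairs.

*Remark 1.* The logarithm also arises for parameters that involve no index. Appendix A.3 gives a policy with $L=2$ whose mean outcome can differ from its value under monotonicity by $(\frac12-o(1))\Lambda$ in either direction. The order $\Lambda$ in Corollary 1(2) therefore cannot be improved.

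### 3.2 Majority voting: a square-root boundary

A direct way to remove the randomness of judge assignment is to give each case the decision that most judges would make. Let $K$ be odd, let $z_0=(K+1)/2$ be the median judge, and let
$$M=\mathbf 1\Big\{\sum_zD(z)\ge z_0\Big\},\qquad\mu(\theta)=E_\theta[Y(M)]-E[Y].$$
Under monotonicity, the majority always agrees with the median judge. The effect $\mu(\theta)$ of the reform then equals
$$\beta=E[Y\mid Z=z_0]-E[Y].$$

**Assumption 3.** There are fixed continuous functions $\gamma_{yd}$ on $[0,1]$ such that $\max_t|Kg_{yd}(t)-\gamma_{yd}(t/K)|\to0$.

Define
$$\gamma_+=\min\{\gamma_{11}(\tfrac12),\gamma_{00}(\tfrac12)\},\qquad\gamma_-=\min\{\gamma_{01}(\tfrac12),\gamma_{10}(\tfrac12)\},\qquad\kappa=\sqrt{\gamma_+}+\sqrt{\gamma_-}.$$

**Theorem 4.** *Let Assumptions 2 and 3 hold, $\eta\to0$ and $K^2\eta\to\infty$. Then*
$$\sup_{\theta\in\Theta(\eta)}\mu(\theta)=\beta+(\kappa+o(1))\sqrt\eta,\qquad\inf_{\theta\in\Theta(\eta)}\mu(\theta)=\beta-(\kappa+o(1))\sqrt\eta.$$
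*Consequently, for any fixed $\delta\in(0,1)$, the following hold eventually.*

*(1) If $\eta<(1-\delta)\beta^2/\kappa^2$, then $\mu(\theta)$ has the sign of $\beta$ for all $\theta\in\Theta(\eta)$.*

*(2) If $\eta>(1+\delta)\beta^2/\kappa^2$, then the sign of $\mu$ is undetermined.*

The square root has a simple source. A fraction of order $x$ of the cases is decided by a vote margin below $x$. Reversing these cases requires changing only a fraction of order $x^2$ of all votes, and the changes can be spread over many judges.

As an illustration, suppose that treatment rates are spread evenly over an interval of length $0.4$, and that the implied means of both potential outcomes are close to one half at the median. Then $\gamma_\pm\approx0.2$ and $\kappa^2\approx0.8$. For a measured effect of one percentage point, the limiting boundary is $0.0125\%$ of defiers. A pairwise comparison with the same measured effect tolerates $1\%$.

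At the median judge, ranking individuals by their number of votes gives $D^*(z_0)=M$. Theorem 4 thus shows that this ranking can err with probability of order $\sqrt\eta$, far more than the index of Theorem 2.

## 4 Verifying the latent index: a second opinion

The violations behind Theorems 3 and 4 cannot be seen in $(Y,D,Z)$. Inequality (1), however, involves only two judges at a time. This suggests an *audit*: draw $n$ new cases, send each to two judges, and record the two decisions. Both judges are chosen before either decides, possibly using the results of earlier cases. Each decides as he or she would alone.

An audit *certifies at level $\alpha$* if it declares "$\mathrm{err}<e$" with probability at most $\alpha$ in every population with $\mathrm{err}\ge e$.

**Theorem 5.** *Let $2\le K<\infty$ and $\alpha\in(0,1)$.*

*(1) Fix any labeling of the judges, and send each case independently to the pair $z<z'$ with probability $w_{zz'}/H(Z)$. The number of cases with $D(z)>D(z')$ is binomial with a success probability $\rho$ that satisfies $\mathrm{err}\le\frac12H(Z)\rho$. Declaring "$\mathrm{err}<e$" when there is no such case certifies at level $\alpha$ if*
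$$n\ge n^*:=\frac{H(Z)}{2e}\ln\frac1\alpha.$$
*This audit always makes the declaration when all types are nondecreasing in the chosen labeling.*

*(2) Let $Z$ be uniform, let $K$ be a fixed power of two, and fix a monotone population in which each of $T_0,\dots,T_K$ has positive probability. Suppose that an audit certifies at level $\alpha$ and, as $e\to0$, makes the declaration in this population with probability tending to one. Then $n\ge(1-o(1))n^*$.*

By part (1), any binomial upper confidence bound for $\rho$ yields a finite-sample upper confidence bound for $\mathrm{err}$. The bound remains valid if the judges are ranked using estimates from an independent sample. With 64 equally likely judges, 899 audited cases without a reversal certify $\mathrm{err}<1\%$ at the $5\%$ level. This is fewer than the 2,016 pairs of judges.

## A Proofs

Any random threshold type $T_X$ can be written as an index model. Put $v(z)=P(X<z)$ for $z=0,\dots,K+1$, and given $X=t$ draw $U$ uniformly from $(v(t),v(t+1)]$. Then $U$ is uniform and $T_X(z)=\mathbf 1\{U\le v(z)\}$ almost surely.

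For integers $0\le l<m<r\le K$, define the type
$$S_{lmr}=T_l-T_m+T_r.$$
It equals one on the integer intervals $(l,m]$ and $(r,K]$, and zero elsewhere. We say that a type $d$ *reverses* the pair $z<z'$ if $d(z)>d(z')$. The type $S_{lmr}$ reverses exactly the pairs with $l<z\le m<z'\le r$.

### A.1 Proof of Theorem 1

We begin with two lemmas. Let $\operatorname{dist}(d)=\min_t\|d-T_t\|$.

**Lemma 1.** *We have $\sum_{z<z'}w_{zz'}=H(Z)$. Moreover, every $d\in\{0,1\}^K$ satisfies*
$$\operatorname{dist}(d)\le\frac12\sum_{z<z'}w_{zz'}\,d(z)(1-d(z')).$$

*Proof.* Let $\phi(x)=x\ln x$. The double integral of $1/(t-s)$ over two adjacent intervals of lengths $x$ and $y$ is $\phi(x+y)-\phi(x)-\phi(y)$. Apply this to $C_1\cup\dots\cup C_{z'-1}$ and $C_{z'}$, and sum over $z'$. The sum telescopes to $-\sum_z\phi(\pi_z)$, which proves the first claim.

For the second claim, let $f(s)=d(z)$ for $s\in C_z$, and put
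$$\ell_1(s,y)=\int_s^yf,\qquad\ell_0(s,y)=\int_s^y(1-f),\qquad R(s)=\int_s^1\frac{1-f(t)}{t-s}\,dt.$$
Since $f$ is constant on each $C_z$, the claim is equivalent to
$$\int_{\{f=1\}}R(s)\,ds\ge2\ln2\cdot\operatorname{dist}(d).\tag{2}$$
The function $\ell_1(0,x)+\ell_0(x,1)$ is linear in $x$ on each $C_z$, and its values at the endpoints of these intervals are the numbers $\|d-T_t\|$. Hence
$$\ell_1(0,x)+\ell_0(x,1)\ge\operatorname{dist}(d)\qquad\text{for all }x\in[0,1].\tag{3}$$
For $a\in(0,1]$, define
$$B_a=\{s:\ f(s)=1\text{ and }\ell_1(s,y)<a\,\ell_0(s,y)\text{ for some }y\in(s,1]\}.$$

**Step 1:** show that the Lebesgue measure of $B_a$ satisfies $|B_a|\ge a\operatorname{dist}(d)$.

Let $G(x)=\ell_1(0,x)-a\,\ell_0(0,x)$ and $\underline G(x)=\min_{y\in[x,1]}G(y)$. Both functions are continuous and piecewise linear, and $\underline G$ is nondecreasing. On the set $\{f=1\}\setminus B_a$ we have $\underline G=G$, so $\underline G'=G'=1$ almost everywhere on this set. If $x^*$ minimizes $G$, then
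$$|\{f=1\}\setminus B_a|\le\underline G(1)-\underline G(0)=G(1)-G(x^*)=\ell_1(x^*,1)-a\,\ell_0(x^*,1).$$
Subtracting from $|\{f=1\}|=\ell_1(0,1)$ gives $|B_a|\ge\ell_1(0,x^*)+a\,\ell_0(x^*,1)$. By (3) and $a\le1$, this is at least $a\operatorname{dist}(d)$.

**Step 2:** show that $R>\ln(1+1/a)$ on $B_a$.

Take $s\in B_a$ and a corresponding $y$, and abbreviate $\ell_j=\ell_j(s,y)$. The function $1/(t-s)$ is decreasing in $t$. Its integral over a subset of $(s,y)$ of measure $\ell_0$ is therefore smallest when the subset is $(s+\ell_1,y)$. This gives
$$R(s)\ge\ln(1+\ell_0/\ell_1)>\ln(1+1/a),$$
with $R(s)=\infty$ if $\ell_1=0$.

**Step 3:** integrate.

For $u>0$, take $a=\min\{1,(\exp(u)-1)^{-1}\}$, so that $\ln(1+1/a)\ge u$. Steps 1 and 2 give $|\{f=1,R>u\}|\ge a\operatorname{dist}(d)$. Thus
$$\int_{\{f=1\}}R\ \ge\ \operatorname{dist}(d)\int_0^\infty\min\Big\{1,\frac1{\exp(u)-1}\Big\}\,du=\operatorname{dist}(d)\,(\ln2+\ln2).$$
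This is (2). $\square$

**Lemma 2.** *Suppose that $S_{lmr}$ and $T_m$ both have positive probability. Every index model satisfies*
$$E\big[\|D^*-S_{lmr}\|\ \big|\ D(\cdot)=S_{lmr}\big]+E\big[\|D^*-T_m\|\ \big|\ D(\cdot)=T_m\big]\ge\min\{\pi(l,m],\ \pi(m,r]\},$$
*where $\pi(l,m]=\sum_{l<z\le m}\pi_z$.*

*Proof.* Draw $D_1^*$ and $D_2^*$ independently from the two conditional distributions of $D^*(\cdot)$. Two realizations of an index model are ordered pointwise.

Suppose that $D_1^*\le D_2^*$. At each $z\in(l,m]$ we have $S_{lmr}(z)=1$ and $T_m(z)=0$, so $D_1^*(z)\ne S_{lmr}(z)$ or $D_2^*(z)\ne T_m(z)$. The two distances then sum to at least $\pi(l,m]$. If $D_1^*\ge D_2^*$, the same argument applies on $(m,r]$. Taking expectations proves the lemma. $\square$

**Proof of Theorem 1.** For part (1), let $D^*(\cdot)$ be a threshold type nearest to $D(\cdot)$, and take expectations in Lemma 1.

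For part (2), we use the weight-balanced tree studied by Horibe (1977). Start from $(0,K]$. Split each interval $(l,r]$ with at least two elements at an $m$ with $l<m<r$ that minimizes the imbalance $|\pi(l,m]-\pi(m,r]|$. This produces $K-1$ triples $(l,m,r)$, one for each $m\in\{1,\dots,K-1\}$. For each triple, give probability $\eta$ to $S_{lmr}$ and probability $\eta$ to $T_m$. Give the remaining probability to $T_K$.

Each pair $z<z'$ satisfies $l<z\le m<z'\le r$ for exactly one triple. Therefore $P(D(z)>D(z'))=\eta$, and the population is $\eta$-monotone. Lemma 2 gives
$$\mathrm{err}\ge\frac\eta2\sum_{(l,m,r)}\Big(\pi(l,r]-\big|\pi(l,m]-\pi(m,r]\big|\Big).\tag{4}$$
The sum of the terms $\pi(l,r]$ is the expected depth of the leaf $Z$. By Shannon's lower bound on the expected length of a prefix code, it is at least $H(Z)$.

Each imbalance is at most the probability of the element next to the cut on the heavier side. This is immediate if that side has one element. Otherwise a larger imbalance could be reduced by moving that element across the cut. Each element is next to at most two cuts, so the imbalances sum to at most 2. Hence $\mathrm{err}\ge\frac12\eta H(Z)-\eta$.

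If $Z$ is uniform and $K$ is a power of two, all imbalances vanish, and (4) matches part (1). $\square$

### A.2 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.**

**Step 1:** obtain the bound $\frac12\eta\log K$ for finite $K$.

Fix the distribution of types. The Markov kernels $Q$ from types to threshold types form a compact convex set. The error $e_z(Q)=P(D(z)\ne D^*(z))$ is linear in $Q$. By the minimax theorem,
$$\min_Q\max_ze_z(Q)=\max_{\tilde\pi}\min_Q\sum_z\tilde\pi_ze_z(Q),$$
where $\tilde\pi$ ranges over probability vectors. Lemma 1, applied with $\tilde\pi$ in place of $\pi$, bounds the inner minimum by $\frac12\eta\log K$ when $\tilde\pi$ has positive entries. The same bound holds for all $\tilde\pi$ by continuity. This proves part (1) when $K\le1/\eta$.

**Step 2:** prove part (1) when $K>1/\eta$.

Partition $[0,1]$ into $\lceil1/\eta\rceil\le2/\eta$ intervals of length at most $\eta$. For each interval that contains some $p(z)$, choose one such $z$ as its representative. Apply Step 1 to the representatives, and give every $z$ the threshold of its representative $\bar z$. We have
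$$P(D(z)\ne D(\bar z))=|p(z)-p(\bar z)|+2c(z,\bar z)\le3\eta.$$
The error at $z$ is thus at most $\frac12\eta\log(2/\eta)+3\eta\le\frac12\Lambda+4\eta$. When $K$ is finite, the resulting $D^*(\cdot)$ is again a threshold type.

**Step 3:** prove part (2).

Let $2^k$ be the largest power of two not exceeding $\min\{K,1/(2\eta)\}$. Then $k\ge\log\min\{K,1/\eta\}-2$. On $2^k$ of the instrument values, use the population of Theorem 1(2) for the uniform distribution. Let all other instrument values duplicate the last of these. The largest error is at least the average error over the $2^k$ values, which is at least $\frac12\eta k\ge\frac12\Lambda-\eta$. $\square$

**Proof of Corollary 1.** Since $|v(z)-p(z)|\le P(D(z)\ne D^*(z))$, Theorem 2 gives
$$P\big(D(z)\ne\mathbf 1\{U\le p(z)\}\big)\le\Lambda+8\eta.$$
The expression in part (1) equals $|E[\tau(D(z)-\mathbf 1\{U\le p(z)\})]|$, and $|\tau|\le1$. This proves part (1).

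For part (2), let $\chi(d)=\varphi(d)-\sum_z\lambda_zd(z)$. Since $\sum_z\lambda_z=1$, the quantity to be bounded is $|E[\tau\chi(D(\cdot))]|$. By telescoping, $\chi$ vanishes on threshold types. Since $|\lambda_z|\le L\pi_z$, it is $2L$-Lipschitz. Hence $|\chi(d)|\le2L\operatorname{dist}(d)$. Lemma 1 bounds $E[\operatorname{dist}(D(\cdot))]$ by $\frac12\eta H(Z)$, and the proof of Theorem 2 bounds it by $\frac12\Lambda+4\eta$. $\square$

### A.3 Proof of Theorem 3

The next lemma inserts non-monotone types without changing the observed distribution. Let
$$h_+(t)=\min\{g_{11}(t),g_{00}(t)\},\qquad h_-(t)=\min\{g_{01}(t),g_{10}(t)\}.$$

**Lemma 3.** *Let Assumption 2 hold. Take finitely many triples $1\le l_j<m_j<r_j\le K-1$, with masses $x_j\ge0$ and signs $s_j\in\{-1,+1\}$. Suppose that*
$$\sum_{j:\ s_j=s,\ t\in\{l_j,r_j\}}x_j\le h_s(t)\qquad\text{for all }t\text{ and }s.\tag{5}$$
*Then $q$ is generated by a population that contains, for each $j$, a group of mass $x_j$ with type $S_{l_jm_jr_j}$ and $\tau=s_j$, and in which everyone else has a threshold type. The distribution of types does not depend on the signs.*

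*Proof.* We first build a monotone population. Put $P(Y(1)=y,D(\cdot)=T_0)=q_{y1}(1)$ and $P(Y(0)=y,D(\cdot)=T_K)=q_{y0}(K)$, and choose the other potential outcome of these two types arbitrarily.

For $1\le t\le K-1$, we have $g_{11}+g_{01}=g_{10}+g_{00}=p(t+1)-p(t)$, where the argument $t$ is suppressed. Within type $T_t$, give the values $(Y(0),Y(1))=(0,1),(1,0),(1,1),(0,0)$ the masses
$$h_+,\qquad h_-,\qquad(g_{11}-g_{00})_+,\qquad(g_{00}-g_{11})_+.$$
Since $g_{11}-g_{00}=g_{10}-g_{01}$, this yields $P(Y(d)=y,D(\cdot)=T_t)=g_{yd}(t)$. Summing over $t$ shows that the population has total mass one and generates $q$.

For each $j$, take mass $x_j$ of type $T_{l_j}$ and mass $x_j$ of type $T_{r_j}$, both with $\tau=s_j$. By (5), these groups can be chosen disjoint. Change their types to $S_{l_jm_jr_j}$ and $T_{m_j}$, respectively. The two groups have identical potential outcomes, and
$$T_l+T_r=S_{lmr}+T_m.$$
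So the distribution of $(Y(0),Y(1),D(z))$ is unchanged for every $z$, and hence so is $q$. The change in the distribution of types does not involve the signs. $\square$

**Proof of Theorem 3.** For part (1), take the kernel constructed in the proof of Theorem 2 and reset $D^*(\cdot)=D(\cdot)$ on threshold types. This is an index rule, and resetting does not increase any error. Therefore
$$|N_{zz'}-\mathrm{ITT}_{zz'}|\le P(D^*(z)\ne D(z))+P(D^*(z')\ne D(z'))\le\Lambda+8\eta.$$
We prove part (2) in three steps.

**Step 1:** construct the populations.

Let
$$K_*=\min\{K,1/\eta\},\qquad k=\lfloor\log K_*-2\log\log K_*\rfloor,\qquad b=\Big\lfloor\frac{K-1}{2^k+1}\Big\rfloor.$$
Since $K_*\to\infty$ and $2^k\le K_*/(\log K_*)^2$, we have
$$\eta k\sim\Lambda,\qquad2^kb/K\to1,\qquad k\eta K/b\to0.\tag{6}$$
For $\xi=1,\dots,b$, let $W_\xi=(\xi,\xi+2^kb]$. Let $\mathcal I_\xi$ be the intervals of lengths $2b,4b,\dots,2^kb$ obtained from $W_\xi$ by repeated halving. To each $I=(l,r]\in\mathcal I_\xi$ with midpoint $m$, attach the type $S_I=S_{lmr}$, the mass $\eta/b$ and an arbitrary sign $s_I$.

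An endpoint $t$ determines $\xi$ through its residue modulo $b$, and it is an endpoint of at most $2k$ intervals. The left side of (5) is thus at most $2k\eta/b$. By (6), this is eventually below $\varepsilon/K$, so Lemma 3 applies.

For each $\xi$, a given pair is reversed by at most one $S_I$ with $I\in\mathcal I_\xi$. Its share of defiers is therefore at most $b\cdot\eta/b=\eta$. Every choice of signs gives an element of $\Theta(\eta)$.

**Step 2:** choose the signs.

These populations have the same distribution of types, so the index rule acts in the same way in all of them. Define
$$e_I(z,z')=E[D^*(z')-D^*(z)\mid D(\cdot)=S_I]-\big(S_I(z')-S_I(z)\big).$$
The rule leaves threshold types unchanged, so
$$N_{zz'}-\mathrm{ITT}_{zz'}=\frac\eta b\sum_\xi\sum_{I\in\mathcal I_\xi}s_I\,e_I(z,z').$$
Let $A_\xi(z,z')=\sum_{I\in\mathcal I_\xi}|e_I(z,z')|$ and $A=b^{-1}\sum_\xi A_\xi$. Both are symmetric in $(z,z')$. For any given pair, suitable signs make the last display equal to $\eta A(z,z')$, and the opposite signs make it $-\eta A(z,z')$. By (6) and Markov's inequality, it remains to show that
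$$E\big[(k-A(Z,Z'))_+\big]=o(k)\tag{7}$$
uniformly over rules, where $Z,Z'$ are independent and uniform on $\{1,\dots,K\}$.

**Step 3:** prove (7).

Fix $\xi$, $I\in\mathcal I_\xi$ and $z\notin I$. For $y\in I$, the quantity $|S_I(y)-S_I(z)|$ equals one on the half of $I$ nearer to $z$ and zero on the farther half. In contrast,
$$F(y)=E\big[|D^*(y)-D^*(z)|\ \big|\ D(\cdot)=S_I\big]\in[0,1]$$
is nondecreasing as $y$ moves away from $z$. Both differences, when nonzero, have the sign of $y-z$. So $|e_I(z,y)|$ equals $1-F(y)$ on the nearer half and $F(y)$ on the farther half.

Let $x$ be the maximum of $F$ on the nearer half. Define $\psi_I(z,y)$ to be $\frac12-x$ on the nearer half and $x-\frac12$ on the farther half. Set $\psi_I(z,y)=0$ if $y\notin I$ or $z\in I$. Then
$$|e_I(z,y)|\ge\tfrac12+\psi_I(z,y)\qquad\text{for }y\in I,\ z\notin I.$$
Let $\Psi=\sum_{I\in\mathcal I_\xi}\psi_I$, and let $J(z,z')$ count the intervals in $\mathcal I_\xi$ that contain both points. Each point of $W_\xi$ lies in $k$ of the intervals, so for $z,z'\in W_\xi$,
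$$A_\xi(z,z')\ge k-J(z,z')+\Psi(z,z')+\Psi(z',z).$$

Condition on $Z,Z'\in W_\xi$. Then $E[J]=\sum_{j=0}^{k-1}2^{-j}<2$. For fixed $z$, the functions $\psi_I(z,\cdot)$ are multiples of distinct Haar functions on $W_\xi$, so they are orthogonal. They are bounded by $\frac12$, which gives $E[\Psi(Z,Z')^2]\le k/4$. Hence the conditional mean of $(k-A_\xi)_+$ is at most $2+\sqrt k$. Removing the conditioning,
$$E[(k-A_\xi)_+]\le2+\sqrt k+2k\,(1-2^kb/K)=o(k).$$
This bound depends on neither $\xi$ nor the rule. Averaging over $\xi$ and using the convexity of $x\mapsto(k-x)_+$ proves (7). $\square$

**Proof of Remark 1.** Let $\varphi(d)=\bar d+\operatorname{dist}(d)$. Since $\operatorname{dist}(d)\le1-\bar d$, this is a policy, and it has $L=2$. In the notation of the proof of Corollary 1, $\chi=\operatorname{dist}$. Every threshold type disagrees with $S_I$ on an entire half of $I$, so $\operatorname{dist}(S_I)\ge|I|/(2K)$. Give all intervals in Step 1 the same sign $s$. Then, by (6),
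$$s\,E[\tau\chi(D(\cdot))]\ge\frac{\eta k2^kb}{2K}\sim\frac\Lambda2.\qquad\square$$

### A.4 Proof of Theorem 4

We use the identity
$$\mu(\theta)-\beta=E_\theta[\tau\,(M-D(z_0))].\tag{8}$$

**Step 1:** bound the right side of (8) uniformly over $\Theta(\eta)$.

For $z<z'$, Assumption 1 gives
$$E\big[\mathbf 1\{Y(d)=y\}\,(D(z')-D(z))\big]=\sum_{t=z}^{z'-1}g_{yd}(t).$$
The share of defiers is at most $\eta$, so
$$P(Y(d)=y,\ D(z)=0,\ D(z')=1)\le\eta+\sum_{t=z}^{z'-1}g_{yd}(t).$$
Fix $s\in\{-1,+1\}$ and $\gamma>\gamma_s$. The event $\tau=s$ determines both potential outcomes. By Assumption 3, there is a constant $a\in(0,1/4)$ such that eventually
$$P(\tau=s,\ D(z)=0,\ D(z')=1)\le\eta+\gamma(z'-z)/K\tag{9}$$
for all $z\le z'$ within $aK$ of $z_0$.

Let $B=\{\tau=s,\ D(z_0)=1,\ M=0\}$ and $x=(P(B)-\eta)_+$. On $B$, at most $z_0-1=K-z_0$ judges treat, which means
$$\sum_{z\le z_0}D(z)\le\sum_{z>z_0}(1-D(z)).$$
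Multiply by the indicator of $B$ and take expectations. Each term on the right is then at most $P(D(z_0)>D(z))\le\eta$. On the left, (9) gives $P(B,D(z_0-i)=1)\ge(x-\gamma i/K)_+$ for $0\le i\le aK$. Therefore
$$\frac{\eta K}2\ge\sum_{0\le i\le aK}\Big(x-\frac{\gamma i}K\Big)_+\ge K\int_0^a(x-\gamma u)_+\,du\ge\frac{K\min\{x,\gamma a\}^2}{2\gamma}.$$
Since $\eta\to0$, it follows that eventually $P(B)\le\eta+\sqrt{\gamma\eta}$.

On $B'=\{\tau=s,\ D(z_0)=0,\ M=1\}$, we have $\sum_{z\ge z_0}(1-D(z))\le\sum_{z<z_0}D(z)$. Applying (9) to the pairs $(z_0,z_0+i)$ gives the same bound for $P(B')$.

The integrand in (8) is positive only on $B$ with $s=-1$ and on $B'$ with $s=+1$. It is negative only on the other two events. Since $\gamma>\gamma_s$ was arbitrary, $|\mu(\theta)-\beta|\le(\kappa+o(1))\sqrt\eta$ uniformly over $\Theta(\eta)$.

**Step 2:** attain the bound.

Fix $\delta\in(0,1)$ and a sign $s$. Let
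$$J_\pm=\big\lfloor K\sqrt{\eta/\gamma_\pm}\big\rfloor,\qquad J=\max\{J_+,J_-\},\qquad\mathcal M=\{z_0+J,\dots,K-1-J\}.$$
Then $J_\pm\to\infty$, $J/K\to0$ and $|\mathcal M|\sim K/2$. We apply Lemma 3 to two families of triples.

- The first consists of $(z_0-i,\ m,\ m+i)$ for $1\le i\le J_s$ and $m\in\mathcal M$. Each has sign $s$ and mass $(1-\delta)\gamma_s/(K|\mathcal M|)$.
- The second consists of $(K-m-i,\ K-m,\ z_0-1+i)$ for $1\le i\le J_{-s}$ and $m\in\mathcal M$. Each has sign $-s$ and mass $(1-\delta)\gamma_{-s}/(K|\mathcal M|)$.

The families have opposite signs, so we can check (5) for each separately. In the first family, each left endpoint $z_0-i$ carries mass $(1-\delta)\gamma_s/K$. By Assumption 3, this is eventually below $h_s(z_0-i)$. The right endpoints exceed $z_0$, and each carries mass at most $J_s\gamma_s/(K|\mathcal M|)=o(1/K)$. This is eventually below $\varepsilon/K$. The second family is the mirror image, with left and right endpoints exchanged.

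We next check $\eta$-monotonicity. A type in the first family reverses $(z,z')$ only if $m<z'\le m+i$. For a given $i$, at most $i$ values of $m$ qualify. The mass that reverses any one pair is thus at most
$$\frac{(1-\delta)\gamma_s}{K|\mathcal M|}\cdot\frac{J_s(J_s+1)}2=(1-\delta+o(1))\,\eta.$$
A type in the second family reverses $(z,z')$ only if $K-m-i<z\le K-m$, which gives the same bound. The first family requires $z'>z_0+J$ and the second requires $z'<z_0+J$, so no pair is reversed by both. The population therefore eventually belongs to $\Theta(\eta)$.

The type $S_{lmr}$ is treated by $K-l-(r-m)$ judges. This number is $z_0-1$ in the first family, where $D(z_0)=1$. It is $z_0$ in the second family, where $D(z_0)=0$. So $\tau(M-D(z_0))=-s$ in both families, while $M=D(z_0)$ for threshold types. By (8),
$$\mu(\theta)-\beta=-s(1-\delta)\,\frac{\gamma_+J_++\gamma_-J_-}K=-s\,(1-\delta+o(1))\,\kappa\sqrt\eta.$$
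Since $s$ and $\delta$ are arbitrary, this matches Step 1 in both directions. Statements (1) and (2) follow by comparing $|\beta|$ with $\kappa\sqrt\eta$. $\square$

### A.5 Proof of Theorem 5

For part (1), each case shows a reversal independently with probability
$$\rho=\frac1{H(Z)}\sum_{z<z'}w_{zz'}P(D(z)>D(z')).$$
Inequality (1) gives $\mathrm{err}\le\frac12H(Z)\rho$. If $\mathrm{err}\ge e$ and $n\ge n^*$, the probability of no reversal is at most $\exp(-n\rho)\le\alpha$. If all types are nondecreasing, then $\rho=0$.

For part (2), let $P_0$ be the given monotone population, and let $\eta=2e/H(Z)$. For each triple $(l,m,r)$ of the tree in the proof of Theorem 1, move mass $\eta$ from $T_l$ to $S_{lmr}$ and mass $\eta$ from $T_r$ to $T_m$. For small $e$, this defines a population $P_1$ in which every $S_{lmr}$ and every $T_m$ has mass at least $\eta$. Inequality (4) therefore applies, and $\mathrm{err}\ge e$ under $P_1$.

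The two populations have the same $p(\cdot)$, and every pair is reversed with probability exactly $\eta$ under $P_1$. So for every $z<z'$, the probabilities of $(D(z),D(z'))=(0,1),(0,0),(1,1)$ change by $+\eta,-\eta,-\eta$, respectively. Under $P_0$, only these three outcomes occur, and their probabilities are bounded below by a positive constant.

On audit records that are possible under $P_0$, the likelihood ratio of $P_1$ to $P_0$ is thus
$$\mathcal L=\prod_{i=1}^n(1+\eta X_i).$$
Here the $X_i$ are uniformly bounded and, under $P_0$, each has conditional mean $1-1-1=-1$ given the earlier cases and the chosen pair.

Suppose that $n\eta\to x<\ln(1/\alpha)$ along a subsequence. The martingale sum $\eta\sum_i(X_i+1)$ has variance $O(n\eta^2)\to0$. Hence
$$\ln\mathcal L=\eta\sum_iX_i+O(n\eta^2)\to-x$$
in $P_0$-probability. Let $B$ be the event that the audit makes the declaration. Since $P_0(B)\to1$,
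$$\alpha\ge P_1(B)\ge E_0[\mathcal L\,\mathbf 1_B]\ge\exp(-x)-o(1),$$
which contradicts $x<\ln(1/\alpha)$. Therefore $\liminf n\eta\ge\ln(1/\alpha)$, that is, $n\ge(1-o(1))n^*$. $\square$
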